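\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ce}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-free convergence rates for Tropical Dynamic Programming along its own trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
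\maketitle

\begin{abstract}
Tropical Dynamic Programming (TDP), due to Akian, Chancelier and Tran, approximates the value functions of a deterministic multistage problem by infima or suprema of basic functions. Its convergence theorem gives no rate. For upper approximations, it also requires the trial points to accumulate on sets which are optimal for the unknown value functions.

We remove this requirement for convex problems with $\beta$-smooth convex basic functions. When TDP follows the trajectories of its own upper approximations, each iteration satisfies the descent inequality of the proximal point method, whatever the compatible selection function. With $T$ stages and state sets of diameter $D$, the error after $k$ iterations is at most $2\beta TD^2/(k+3)$ in every dimension. This is sharp up to a factor $8$. Under strong convexity the error decreases geometrically, with a ratio that depends only on a condition number, and so does the error of affine cuts computed at the same points.

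We also obtain rates for varying initial states, for a class of nonconvex problems, for switched problems and, after smoothing, for Lipschitz convex problems.
\end{abstract}

\section{Introduction}

We consider a system with state $x_t\in\X=\R^n$, driven during $T\ge1$ steps by controls $u_t\in\U=\R^m$. Given $x_0$, the \emph{multistage optimization problem} is
\begin{equation}\label{pb}
 \min\ \sum_{t=0}^{T-1}c_t(x_t,u_t)+\psi(x_T)\quad\text{s.t.}\quad x_{t+1}=f_t(x_t,u_t),\quad t\in\ce{0,T-1}.
\end{equation}
Its value is $V_0(x_0)$, where the \emph{value functions} $V_t$ and the \emph{Bellman operators} $\B_t$ are defined by
\begin{equation}\label{dp}
 V_T=\psi,\qquad V_t=\B_t(V_{t+1}),\qquad \B_t(\phi)(x)=\inf_{u\in\U}\big(c_t(x,u)+\phi(f_t(x,u))\big).
\end{equation}

Solving \eqref{dp} on a grid has a cost exponential in $n$. Two families of methods avoid grids. Stochastic Dual Dynamic Programming (SDDP)~\cite{PP} bounds $V_t$ from below by a supremum of affine cuts. The min-plus methods of McEneaney~\cite{Mc} and Qu~\cite{Qu} bound it from above by an infimum of quadratic functions. Akian, Chancelier and Tran~\cite{ACT} unified them in Tropical Dynamic Programming (TDP), which adds at each iteration and each time one basic function, tight at a trial point and valid everywhere.

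Their main result~\cite[Theorem~13]{ACT} is that the limit $V_t^*$ of the approximations equals $V_t$ on the set $K_t^*$ where the trial points accumulate, provided that the sets $K_t^*$ are \emph{optimal}. For upper approximations, this means that at every point of $K_t^*$ the value of $\B_t(V_{t+1})$ is unchanged when the next state is restricted to $K_{t+1}^*$. This condition involves the unknown function $V_{t+1}$. It is enforced in~\cite{ACT} by sampling a whole sphere, and \cite[\S5.2]{ACT} shows that following the trajectories of the upper approximations can lead to a wrong limit.

Two later papers address this difficulty, both without rates. In~\cite{ACT20}, which treats stochastic problems, the controls are chosen by lower approximations. The work closest to ours is that of Akian, Gaubert, Liu and Qi~\cite{AGLQ}, on a variant of TDP with quadratic basic functions which follows its own trajectories. In our sign convention, their Theorem~4.2 states convergence, with a sketch of proof, when the $V_t$ are semiconvex and the one-step problems are strongly convex in the control.

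Rates are known for methods guided by lower approximations. The bounds of Lan~\cite{Lan}, Zhang and Sun~\cite{ZS}, Forcier and Lecl\`ere~\cite{FL} and Lecl\`ere~\cite{Le} are exponential in $n$. Barros, Guigues, Liang and Monteiro~\cite{BGLM} proved a bound independent of $n$: on deterministic problems with $\mu$-strongly convex and $L$-Lipschitz costs, accuracy $\eta$ is reached in
\begin{equation}\label{bglm}
 \big(O(L^2T/(\mu\eta))\big)^{2^{T-1}-1}\log(1/\eta)
\end{equation}
iterations. See~\cite{BG} for a dimension-free bound in the stochastic case. Dimension-free rates are of course classical for first-order methods applied directly to~\eqref{pb}, and there are global rates for iterative linear-quadratic methods~\cite{RSFH}. These results do not apply to TDP, whose subproblems involve the nonconvex infimum of all past basic functions.

Our aim is a version of \cite[Theorem~13]{ACT} with no hypothesis on the sets $K_t^*$ and with explicit rates. We keep the algorithm unchanged and allow every compatible selection function whose basic functions have curvature at most $\beta$. For a fixed initial state, Theorem~\ref{main} bounds the error of the upper approximations after $k$ iterations by

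\noindent$\bullet$ $2\beta TD^2/(k+3)$ for convex problems with state sets of diameter $D$;

\noindent$\bullet$ $(1+\mu/\beta)^{-(k-1)}$ times the first error for $\mu$-strongly convex problems;

\noindent$\bullet$ an explicit geometric sequence under nonconvex hypotheses of the type used in~\cite{AGLQ}.

\noindent None of these bounds involves $n$ or $m$. When the initial state varies in a set $K_0$, the dimension enters only through a covering number of $K_0$. We ask for more regularity than the abstract framework of~\cite{ACT}. Some such restriction is necessary, by \cite[\S5.2]{ACT} and Example~\ref{ex:cone} below.

The key step is Proposition~\ref{newest}: in the convex case, the older basic functions have no first-order effect on the backward phase, even in case of ties. This yields a proximal inequality for the whole trajectory, with no loss from one stage to the next. From there we reach rates by the usual argument for majorization methods~\cite{Ma,Ne13}.

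Section~\ref{sec:not} recalls the algorithm and Section~\ref{sec:conv} proves the main theorem. Section~\ref{sec:sddp} shows that SDDP cuts computed along the same trajectories give converging lower bounds. Section~\ref{sec:minplus} treats smooth, Lipschitz and switched problems. In the Lipschitz case, which contains the setting of~\eqref{bglm} and needs no strong convexity, $O((TLD/\eta)^2)$ iterations on a smoothed problem suffice. Section~\ref{sec:toy} discusses sharpness. Appendix~\ref{app} gives an inertial variant, which lowers the last count to $O(TLD/\eta)$.

\section{Notations and definitions}\label{sec:not}

The costs $c_t$ take values in $\R\cup\{+\infty\}$, so that they can encode constraints. We use the following notations.

\noindent$\bullet$ A \emph{trajectory} $\xi=(x_t,u_t)_t$ is a feasible point of~\eqref{pb}, for some initial state, whose cost $J(\xi)$ is finite.

\noindent$\bullet$ $\Fb_t$ is a set of real functions on $\X$, the \emph{basic functions} at time $t$.

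\noindent$\bullet$ $|\cdot|$ is the Euclidean norm, and $\tau_x\phi=\phi(x)+\ip{\nabla\phi(x)}{\cdot-x}$ is the tangent of $\phi$ at $x$.

\noindent$\bullet$ $N(K,R)$ is the least number of sets of diameter at most $R$ which cover $K$.

The following assumption is in force unless otherwise stated.

\begin{assumption}[Structural assumptions]\label{struct}\

\noindent(a) The dynamics $f_t$ are affine.

\noindent(b) Each $V_t$ is finite on $\X$. The infimum defining $\B_t(\phi)(x)$ is attained for every $x\in\X$ and every $\phi\in\Fb_{t+1}\cup\{V_{t+1}\}$.

\noindent(c) There is $\beta>0$ such that every basic function $\phi$ is differentiable and satisfies
\begin{equation}\label{smooth}
 \phi(y)\le\tau_x\phi(y)+\tfrac\beta2|y-x|^2\qquad\text{for all }x,y\in\X.
\end{equation}
\end{assumption}

By (b), optimal trajectories exist and $\B_t(\phi)$ is finite for every $\phi\in\Fb_{t+1}$. The next definition and Algorithm~\ref{tdp} are those of~\cite{ACT} in the min-plus case.

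\begin{definition}[Compatible selection functions]
For $t<T$, a compatible selection function associates with every finite nonempty $F\subset\Fb_{t+1}$ and every $x\in\X$ a function $\Sel_t[F,x]\in\Fb_t$ which is above $\B_t(\min_{\phi\in F}\phi)$ on $\X$ (\emph{validity}) and equal to it at $x$ (\emph{tightness}). At time $T$, the function $\Sel_T[x]\in\Fb_T$ is above $\psi$ and equal to it at $x$.
\end{definition}

\begin{algorithm}[ht]
\caption{Min-plus Tropical Dynamic Programming}\label{tdp}
\begin{algorithmic}
\STATE Set $F_t^0=\emptyset$ for $t\in\ce{0,T}$, and write $V_t^k=\min_{\phi\in F_t^k}\phi$.
\FOR{$k\ge0$}
\STATE \emph{Forward phase.} Get trial points $x_0^k,\dots,x_T^k$ from an Oracle.
\STATE \emph{Backward phase.} Set $\phi_T^{k+1}=\Sel_T[x_T^k]$ and $F_T^{k+1}=F_T^k\cup\{\phi_T^{k+1}\}$.
\FOR{$t=T-1,\dots,0$}
\STATE Set $\phi_t^{k+1}=\Sel_t[F_{t+1}^{k+1},x_t^k]$ and $F_t^{k+1}=F_t^k\cup\{\phi_t^{k+1}\}$.
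\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $V_t^*=\inf_kV_t^k$, and we denote by $K_t^*$ the set of accumulation points of $(x_t^k)_k$.

\begin{definition}[Greedy Oracle]
An iteration $k\ge1$ is \emph{greedy} if its trial points are the states of a trajectory $\xi^k=(x_t^k,u_t^k)_t$ such that
\[
 c_t(x_t^k,u_t^k)+V_{t+1}^k(x_{t+1}^k)=\B_t(V_{t+1}^k)(x_t^k)\qquad\text{for all }t<T.
\]
Let $K_0\subset\X$ be compact. The Oracle is \emph{greedy from $K_0$} if all iterations $k\ge1$ are greedy and $x_0^k\in K_0$ for all $k\ge0$.
\end{definition}

The initial states may be random or adaptive, and ties may be broken in any way. For $K_0=\{x_0\}$ this is the Oracle of \cite[Example~2]{ACT}.

We speak of the \emph{convex case} when $\psi$, the costs $c_t$ and the basic functions are convex. The functions $V_t$ are then convex, but the $V_t^k$ in general are not. We study three frameworks.

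\begin{description}
\item[(A) Convex and bounded.] We are in the convex case. For each $t\ge1$, some set of diameter at most $D>0$ contains $x_t^0$ and the state at time $t$ of every trajectory starting in $K_0$. We set $C=\beta TD^2$ and $\mu=\rho=0$.
\item[(B) Strongly convex.] We are in the convex case, and the functions $c_t-\frac\mu2|f_t|^2$ are convex for some $\mu>0$. We set $\theta=\mu/(\beta+\mu)$ and $\rho=0$.
\item[(C) Stagewise strongly convex.] For some $\rho\ge0$ and $\sigma>0$, the functions $V_t+\frac\rho2|\cdot|^2$ are convex, and so are the functions
\[
 u\mapsto c_t(x,u)+V_{t+1}(f_t(x,u))-\tfrac\sigma2|f_t(x,u)|^2,\qquad x\in\X,\ t<T.
\]
We set $\theta=(1+(\beta+\rho)/\sigma)^{-T}$.
\end{description}

\begin{remark}
In (C), neither $J$ nor the basic functions need be convex. The constant $\theta$ is stable under time discretization. Indeed, let $f_t(x,u)=x+hu$ and $c_t(x,u)=h(\frac12|u|^2+P(x))$, and suppose that the first condition of (C) holds with $\rho h<1$. Then the second holds with $\sigma=1/h-\rho$, and $\theta\ge\exp(-(\beta+\rho)hT/(1-\rho h))$, where $hT$ is the physical horizon.
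\end{remark}

\section{Rates of convergence and exactness on the set of accumulation points}\label{sec:conv}

The statements of this section hold for every realization of the trial points. We begin with three elementary lemmas. The first is essentially \cite[Lemma~7]{ACT}.

\begin{lemma}\label{easy}
For $k\ge1$ we have $V_t\le V_t^{k+1}\le V_t^k$ for all $t$, and $\B_t(V_{t+1}^k)\le V_t^k$ for $t<T$. Suppose that iteration $k$ is greedy, omit the superscript $k$ from its states and controls, and set
\begin{gather*}
 e_t=V_t^k(x_t)-V_t(x_t),\qquad r_T=e_T,\\
 r_t=V_t^k(x_t)-\B_t(V_{t+1}^k)(x_t),\qquad a_t=c_t(x_t,u_t)+V_{t+1}(x_{t+1})-V_t(x_t)\qquad(t<T).
\end{gather*}
These numbers are nonnegative and satisfy
\begin{equation}\label{ident}
 e_t=r_t+a_t+e_{t+1},\qquad \sum_{t<T}a_t=J(\xi^k)-V_0(x_0),\qquad \sum_{t\le T}r_t=V_0^k(x_0)-J(\xi^k).
\end{equation}
Moreover $V_0^{k+1}(x_0)\le J(\xi^k)\le V_0^k(x_0)$.
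\end{lemma}

\begin{proof}
The sets $F_t^k$ increase with $k$ and $\B_t$ preserves the order. Hence validity gives $\phi_t^j\ge\B_t(V_{t+1}^j)\ge\B_t(V_{t+1}^k)$ for $1\le j\le k$, that is $V_t^k\ge\B_t(V_{t+1}^k)$. Since $V_T^k\ge\psi$, backward induction gives $V_t^k\ge V_t$. So $e_t,r_t\ge0$, and $a_t\ge0$ by~\eqref{dp}.

For a greedy iteration, $r_t=V_t^k(x_t)-c_t(x_t,u_t)-V_{t+1}^k(x_{t+1})$. This gives the first identity, and both sums telescope. Finally, tightness gives $\phi_t^{k+1}(x_t)\le c_t(x_t,u_t)+\phi_{t+1}^{k+1}(x_{t+1})$ and $\phi_T^{k+1}(x_T)=\psi(x_T)$, so that $\phi_0^{k+1}(x_0)\le J(\xi^k)$.
\end{proof}

The second lemma is a form of Glaeser's inequality.

\begin{lemma}\label{root}
Let $g\ge0$ on $\X$, $b>0$ and $x,q\in\X$ satisfy
\begin{equation}\label{upper}
 g(y)\le g(x)+\ip q{y-x}+\tfrac b2|y-x|^2\qquad\text{for all }y\in\X.
\end{equation}
Then $|q|^2\le2bg(x)$ and $\sqrt{g(y)}\le\sqrt{g(x)}+\sqrt{b/2}\,|y-x|$ for all $y$.

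In frameworks (A), (B) and (C), for $k\ge1$, the function $g=V_t^k-V_t$ satisfies~\eqref{upper} at every $x$, for some $q$, with $b=\beta+\rho$.
\end{lemma}

\begin{proof}
Taking $y=x-q/b$ gives the bound on $|q|$. The right side of~\eqref{upper} is then at most $(\sqrt{g(x)}+\sqrt{b/2}\,|y-x|)^2$. For the last claim, choose $\phi\in F_t^k$ with $\phi(x)=V_t^k(x)$, and $p$ such that $V_t\ge V_t(x)+\ip p{\cdot-x}-\frac\rho2|\cdot-x|^2$. Since $V_t^k\le\phi$, inequality~\eqref{smooth} gives~\eqref{upper} with $q=\nabla\phi(x)-p$.
\end{proof}

\begin{lemma}\label{cvx}
Let $h$ be a proper convex function and $\phi$ a differentiable function on a Euclidean space.

\noindent(a) If $h$ is finite, $\phi\ge h$ near $x$ and $\phi(x)=h(x)$, then $\tau_x\phi\le h$ everywhere.

\noindent(b) If $x$ minimizes $h+\phi$, then $x$ minimizes $h+\tau_x\phi$.
\end{lemma}

\begin{proof}
(a) Let $p\in\partial h(x)$. The function $\phi-\ip p\cdot$ has a local minimum at $x$, so $p=\nabla\phi(x)$.

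(b) For $\lambda\in(0,1]$ and any $y$, we have $0\le\lambda(h(y)-h(x))+\phi(x+\lambda(y-x))-\phi(x)$. Divide by $\lambda$ and let $\lambda\to0$.
\end{proof}

Validity compares $\phi_t^{k+1}$ only with the nonconvex function $\B_t(V_{t+1}^{k+1})$. At a kink of that function, the selection function may choose among many slopes. We now show that, along a greedy trajectory, the chosen slope is always a subgradient of the convex function $\B_t(\phi_{t+1}^{k+1})$. The reason is that a tie with an older function can only occur where the approximation is exact. To prove exactness there, we use a contact argument like that of \cite[Theorem~4.2]{AGLQ}.

\begin{proposition}[The newest function determines the slope]\label{newest}
In the convex case, suppose that iteration $k$ is greedy or that $k=0$. Write $x_t=x_t^k$, $\phi_t=\phi_t^{k+1}$ and $\tau_t=\tau_{x_t}\phi_t$. Set $H_t=\B_t(\phi_{t+1})$ for $t<T$, and $H_T=\psi$. Then $\tau_t\le H_t$ on $\X$ for every $t\in\ce{0,T}$.
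\end{proposition}

\begin{proof}
Each $H_t$ is finite and convex. If $t=T$ or $k=0$, then $\phi_t\ge H_t$ with equality at $x_t$, and Lemma~\ref{cvx}(a) applies.

Let now iteration $k$ be greedy. For $t<T$, set $u_t=u_t^k$ and $W_t=\B_t(V_{t+1}^k)$. The function $W_t$ is a finite minimum of finite convex functions, so it is continuous. Moreover $\B_t(V_{t+1}^{k+1})=\min(W_t,H_t)$. Compatibility, greediness and Lemma~\ref{easy} give, for $t<T$,
\begin{subequations}\label{facts}
\begin{gather}
 \phi_t\ge\min(W_t,H_t)\ge V_t\ \text{ near }x_t,\qquad \phi_t(x_t)=\min(W_t,H_t)(x_t),\label{F1}\\
 c_t(x_t,u_t)+V_{t+1}^k(x_{t+1})=W_t(x_t)\le V_t^k(x_t),\label{F2}\\
 \phi_T\ge\psi,\qquad\phi_T(x_T)=\psi(x_T)\le V_T^k(x_T).\label{F3}
\end{gather}
\end{subequations}
The rest of the proof uses no other property of the algorithm.

\noindent$\bullet$ \emph{The newest function attains the minimum.} By~\eqref{facts}, $\phi_t(x_t)\le V_t^k(x_t)$ for all $t\le T$. Hence, for $t<T$,
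\begin{equation}\label{chain}
 H_t(x_t)\le c_t(x_t,u_t)+\phi_{t+1}(x_{t+1})\le c_t(x_t,u_t)+V_{t+1}^k(x_{t+1})=W_t(x_t).
\end{equation}
It follows that $\phi_t(x_t)=H_t(x_t)$. If $H_t(x_t)<W_t(x_t)$, then $\phi_t\ge H_t$ near $x_t$ by continuity and~\eqref{F1}, and Lemma~\ref{cvx}(a) gives $\tau_t\le H_t$. Otherwise we call $t$ a \emph{tie}. Both inequalities in~\eqref{chain} are then equalities.

\noindent$\bullet$ \emph{A tie forces exactness.} We show by backward induction that $\phi_t(x_t)=V_t(x_t)$ whenever $t=T$ or $t$ is a tie. For $t=T$ this is~\eqref{F3}. Let $t$ be a tie. If $t+1<T$, equality in the second inequality of~\eqref{chain}, together with~\eqref{F2}, gives
\[
 H_{t+1}(x_{t+1})=\phi_{t+1}(x_{t+1})=V_{t+1}^k(x_{t+1})\ge W_{t+1}(x_{t+1}),
\]
so $t+1$ is a tie too. In all cases, the induction hypothesis gives $\phi_{t+1}(x_{t+1})=V_{t+1}(x_{t+1})$. As $\phi_{t+1}\ge V_{t+1}$ near $x_{t+1}$, Lemma~\ref{cvx}(a) gives $\tau_{t+1}\le V_{t+1}$.

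Equality in the first inequality of~\eqref{chain} means that $u_t$ minimizes $c_t(x_t,\cdot)+\phi_{t+1}(f_t(x_t,\cdot))$. Since $f_t$ is affine, Lemma~\ref{cvx}(b) shows that $u_t$ also minimizes $c_t(x_t,\cdot)+\tau_{t+1}(f_t(x_t,\cdot))$, with the same value. Therefore
\[
 V_t(x_t)\ge\B_t(\tau_{t+1})(x_t)=H_t(x_t)=\phi_t(x_t)\ge V_t(x_t),
\]
which completes the induction.

\noindent$\bullet$ \emph{Conclusion at a tie.} By the previous step, \eqref{F1} and Lemma~\ref{cvx}(a), we have $\tau_t\le V_t$. By~\eqref{F1} again, $V_t\le H_t$ near $x_t$. So the convex function $H_t-\tau_t$ vanishes at $x_t$ and is nonnegative near $x_t$. It is therefore nonnegative everywhere.
\end{proof}

\begin{proposition}[Proximal inequality]\label{prox}
Under the hypotheses of Proposition~\ref{newest}, every trajectory $\zeta=(z_t,w_t)_t$ with $z_0=x_0^k$ satisfies
\begin{equation}\label{eq:prox}
 V_0^{k+1}(x_0^k)\le J(\zeta)+\frac\beta2\sum_{t=1}^T|z_t-x_t^k|^2.
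\end{equation}
\end{proposition}

\begin{proof}
By~\eqref{smooth} and Proposition~\ref{newest}, $\phi_t(z_t)\le H_t(z_t)+\frac\beta2|z_t-x_t^k|^2$. We have $H_t(z_t)\le c_t(z_t,w_t)+\phi_{t+1}(z_{t+1})$ for $t<T$, and $H_T=\psi$. Sum over $t$ and use $V_0^{k+1}\le\phi_0$.
\end{proof}

We denote the errors at the initial state, before and after iteration $k$, by
\[
 \eps_k=V_0^k(x_0^k)-V_0(x_0^k),\qquad \eps_k^+=V_0^{k+1}(x_0^k)-V_0(x_0^k).
\]

\begin{proposition}[Progress in one iteration]\label{step}
Let iteration $k$ be greedy, with $x_0^k\in K_0$. In framework (A), we have $\eps_k^+\le C/2$, and $\eps_k^+\le\eps_k(1-\eps_k/(2C))$ if $\eps_k\le C$. In frameworks (B) and (C), we have $\eps_k^+\le(1-\theta)\eps_k$.
\end{proposition}

\begin{proof}
$\bullet$ \emph{Frameworks (A) and (B).} Let $\xi^*=(x_t^*,u_t^*)_t$ be an optimal trajectory from $x_0^k$, and let $S=\sum_{t=1}^T|x_t^*-x_t^k|^2$. For $\lambda\in[0,1]$, $\zeta=(1-\lambda)\xi^k+\lambda\xi^*$ is a trajectory, and
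\[
 J(\zeta)\le(1-\lambda)J(\xi^k)+\lambda V_0(x_0^k)-\tfrac\mu2\lambda(1-\lambda)S.
\]
Since $J(\xi^k)\le V_0^k(x_0^k)$, inequality~\eqref{eq:prox} gives
\[
 \eps_k^+\le(1-\lambda)\eps_k+\tfrac\lambda2\big(\beta\lambda-\mu(1-\lambda)\big)S.
\]
In (A) we have $\beta S\le C$, and we take $\lambda=1$ or $\lambda=\eps_k/C$. In (B) we take $\lambda=\theta$, which cancels the last term.

\noindent$\bullet$ \emph{Framework (C).} We use the notations of Lemma~\ref{easy} and set $b=\beta+\rho$. Fix $t<T$. Let $Q(u)=c_t(x_t,u)+V_{t+1}(f_t(x_t,u))$, let $\bar u$ minimize $Q$, and set $\delta=f_t(x_t,\bar u)-x_{t+1}$. Thus $a_t=Q(u_t)-Q(\bar u)$. Let $g=V_{t+1}^k-V_{t+1}$, and let $q$ be given by Lemma~\ref{root} at $x_{t+1}$.

The control $u_t$ minimizes $Q+g(f_t(x_t,\cdot))$. Comparing it with $(1-\lambda)u_t+\lambda\bar u$, we get
\[
 0\le-\lambda a_t-\tfrac\sigma2\lambda(1-\lambda)|\delta|^2+\lambda\ip q\delta+\tfrac b2\lambda^2|\delta|^2.
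\]
Dividing by $\lambda$ and letting $\lambda\to0$ gives
\[
 a_t\le\ip q\delta-\tfrac\sigma2|\delta|^2\le\frac{|q|^2}{2\sigma}\le\frac b\sigma\,e_{t+1}.
\]
By~\eqref{ident}, $e_t\le r_t+(1+b/\sigma)e_{t+1}$. Hence
\[
 \eps_k=e_0\le\theta^{-1}\sum_{t\le T}r_t=\theta^{-1}\big(V_0^k(x_0)-J(\xi^k)\big)\le\theta^{-1}(\eps_k-\eps_k^+).\qedhere
\]
\end{proof}

We can now state the main result. Its third part uses a covering argument, as in~\cite{Lan,ZS}, but only the set of initial states has to be covered.

\begin{theorem}[Convergence rates of Tropical Dynamic Programming]\label{main}
Under Assumption~\ref{struct} and in framework (A), (B) or (C), run Algorithm~\ref{tdp} with any compatible selection functions and any Oracle which is greedy from $K_0$.
\begin{enumerate}
\item For all $k\ge1$ and all $t$, both $J(\xi^k)-V_0(x_0^k)$ and $V_t^k(x_t^k)-V_t(x_t^k)$ belong to $[0,\eps_k]$.
\item If $K_0=\{x_0\}$, then for all $k\ge1$,
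\[
 \eps_k\le\frac{2\beta TD^2}{k+3}\quad\text{in (A)},\qquad \eps_k\le(1-\theta)^{k-1}\eps_1\quad\text{in (B) and (C)}.
\]
\item For general $K_0$, let $E=\max_{K_0}(V_0^1-V_0)$. The number of indices $k\ge1$ with $\eps_k>\eta$ is at most
\begin{align*}
 &\frac{4C}\eta\,N\Big(K_0,\frac{\eta^{3/2}}{6C\sqrt\beta}\Big)&&\text{in (A), for }0<\eta\le C,\\
 &\Big(1+\frac2\theta\log\frac E\eta\Big)\,N\Big(K_0,\theta\sqrt{\frac\eta{8(\beta+\rho)}}\Big)&&\text{in (B) and (C), for }0<\eta\le E.
\end{align*}
\item For every $t\in\ce{0,T}$, we have $V_t^*=V_t$ on $K_t^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
$\bullet$ \emph{Part 1.} This follows from~\eqref{ident}, since all the terms are nonnegative and $e_0=\eps_k$.

\noindent$\bullet$ \emph{Part 2.} Here $\eps_{k+1}=\eps_k^+$, so Proposition~\ref{step} settles (B) and (C). In (A), inequality~\eqref{eq:prox} with $k=0$ and $\zeta$ optimal gives $\eps_1\le C/2$. As long as the errors are positive, Proposition~\ref{step} then gives $1/\eps_{k+1}\ge1/\eps_k+1/(2C)$. Thus $1/\eps_k\ge(k+3)/(2C)$.

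\noindent$\bullet$ \emph{Part 3.} Partition $K_0$ into $N(K_0,R)$ cells of diameter at most $R$, where $R$ is the value in the statement. Fix a cell. Let $k_1<k_2<\cdots$ be the indices $k\ge1$ such that $x_0^k$ lies in this cell and $\eps_k>\eta$, and put $s_i=\eps_{k_i}$. Since $V_0^{k_{i+1}}\le V_0^{k_i+1}$, Lemma~\ref{root} gives
\begin{equation}\label{cell}
 \sqrt{s_{i+1}}\le\sqrt{\eps_{k_i}^+}+R\sqrt{(\beta+\rho)/2}.
\end{equation}

In (B) and (C), the last term is $\theta\sqrt\eta/4\le\theta\sqrt{s_i}/4$. Since $\sqrt{1-\theta}\le1-\theta/2$, we get $\sqrt{s_{i+1}}\le(1-\theta/4)\sqrt{s_i}$. As $s_1\le E$, it follows that $\eta<s_i\le E\exp(-\theta(i-1)/2)$. Hence $i\le1+\frac2\theta\log(E/\eta)$.

In (A), the last term of~\eqref{cell} is at most $\eta^{3/2}/(8C)$. So $\sqrt{s_2}\le\sqrt{C/2}+\sqrt C/8\le\sqrt C$. If $\eta<s_i\le C$, then
\[
 \sqrt{s_{i+1}}\le\sqrt{s_i}\Big(1-\frac{s_i}{4C}\Big)+\frac{s_i^{3/2}}{8C}=\sqrt{s_i}\Big(1-\frac{s_i}{8C}\Big),
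\]
so that $1/s_{i+1}\ge1/s_i+1/(4C)$. For $i\ge2$ we obtain $1/\eta>1/s_i\ge(i+2)/(4C)$. Hence the cell accounts for at most $4C/\eta$ indices. In both cases we conclude by summing over the cells.

\noindent$\bullet$ \emph{Part 4.} We have $\eps_k\to0$, by Part~3 or, if $E=0$, trivially. For $x\in K_t^*$, Lemma~\ref{root} and Part~1 give
\[
 \sqrt{V_t^*(x)-V_t(x)}\le\sqrt{\eps_k}+\sqrt{(\beta+\rho)/2}\,|x-x_t^k|.
\]
The right side tends to $0$ along a subsequence.
\end{proof}

\begin{remark}
If $K_0$ lies in an affine subspace of dimension $d$, the count in (B) and (C) is $O(\eta^{-d/2}\log(1/\eta))$, whatever $n$. For $d=n$, this power of $\eta$ is that of the lower bound of Gaubert, McEneaney and Qu~\cite{GMQ} for uniform approximation by quadratic functions with a fixed Hessian.
\end{remark}

\section{SDDP selection function: lower approximations along the min-plus trajectories}\label{sec:sddp}

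In~\cite{ACT20}, the lower approximations choose the controls. We exchange the roles, and compute SDDP cuts at the trial points of Theorem~\ref{main}.

Set $\underline V_t^0=-\infty$ and $\underline V_t^{k+1}=\max(\underline V_t^k,\ell_t^{k+1})$. Here $\ell_t^{k+1}$ is any affine minorant of $\B_t(\underline V_{t+1}^{k+1})$, or of $\psi$ if $t=T$, which is exact at $x_t^k$. The proof below shows that such cuts exist. By induction, $\underline V_t^k\le V_t$.

\begin{theorem}[Lower approximations of the value functions]\label{lower}
In the setting of Theorem~\ref{main}, let $\gamma_t^k=V_t(x_t^k)-\ell_t^{k+1}(x_t^k)\ge0$. In framework (A), $\gamma_t^k\to0$ for every $t$. In framework (B),
\[
 \gamma_t^k\le\Lambda^{T-t}\eps_k\quad\text{for all }k\ge1,\qquad\text{where }\Lambda=2+4\beta/\mu.
\]
In particular, in (B) with $K_0=\{x_0\}$ and $0<\eta\le\eps_1$, the computable gap $V_0^{k+1}(x_0)-\underline V_0^{k+1}(x_0)$ is at most $\eta$ as soon as
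\[
 k\ge1+(1+\beta/\mu)\big(T\log\Lambda+\log(2\eps_1/\eta)\big).
\]
\end{theorem}

\begin{proof}
We first check that $V_t$ is touched from above by a basic function at every point $x$. Let $z_t=x,\dots,z_T$ be optimal states starting at time $t$. Set $\chi_T=\Sel_T[z_T]$ and $\chi_s=\Sel_s[\{\chi_{s+1}\},z_s]$ for $t\le s<T$. By backward induction, $\chi_s\ge V_s$ with equality at $z_s$. Consequently, for every affine $\ell\le V_t$, the function $V_t-\ell$ satisfies~\eqref{upper} at every point, with $b=\beta$.

Fix $k\ge1$ and $t<T$. We omit the iteration indices and use the notations of Lemma~\ref{easy}. Let $\underline Q(u)=c_t(x_t,u)+\ell_{t+1}(f_t(x_t,u))$. Take $u$ with $\underline Q(u)<+\infty$ and $\lambda\in(0,1]$. Set $\delta=f_t(x_t,u)-x_{t+1}$ and $u_\lambda=(1-\lambda)u_t+\lambda u$. By~\eqref{dp} and Lemma~\ref{root},
\[
 \underline Q(u_\lambda)\ge V_t(x_t)-(V_{t+1}-\ell_{t+1})(x_{t+1}+\lambda\delta)\ge V_t(x_t)-2\gamma_{t+1}-\beta\lambda^2|\delta|^2.
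\]
By convexity and $\ell_{t+1}\le V_{t+1}$,
\[
 \underline Q(u_\lambda)\le(1-\lambda)\big(V_t(x_t)+a_t\big)+\lambda\underline Q(u)-\tfrac\mu2\lambda(1-\lambda)|\delta|^2.
\]
Together these give
\[
 V_t(x_t)-\underline Q(u)\le\frac{a_t+2\gamma_{t+1}}\lambda+\Big(\beta\lambda-\frac\mu2(1-\lambda)\Big)|\delta|^2.
\]
In (A), the last term is at most $\beta\lambda D^2$. In (B), it vanishes for $\lambda=\mu/(2\beta+\mu)$. In both cases $\underline Q$ is bounded below.

This last conclusion holds for any trajectory from $K_0$ and any affine $\ell_{t+1}\le V_{t+1}$. So the convex function $\B_t(\ell_{t+1})\le V_t$ is finite at one point, hence everywhere. The convex function $\B_t(\underline V_{t+1}^{k+1})$ lies between $\B_t(\ell_{t+1}^{k+1})$ and $V_t$. It is therefore finite, and the cuts exist for all $k\ge0$.

Now $\ell_t(x_t)\ge\inf\underline Q$ and $\gamma_T=0$. In (B), we obtain $\gamma_t\le\Lambda(a_t+\gamma_{t+1})$, so $\gamma_t\le\Lambda^{T-t}\sum_sa_s\le\Lambda^{T-t}\eps_k$. When $K_0=\{x_0\}$, the gap is thus at most $2\Lambda^T(1-\theta)^{k-1}\eps_1$, which gives the last claim. In (A), we obtain $\gamma_t^k\le(\eps_k+2\gamma_{t+1}^k)/\lambda+\beta\lambda D^2$ for every $\lambda\in(0,1]$. Since $\eps_k\to0$, backward induction gives $\gamma_t^k\to0$.
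\end{proof}

\section{Min-plus selection functions: upper approximations for smooth, Lipschitz and switched problems}\label{sec:minplus}

\subsection{Smooth costs with constrained controls}\label{sec:smooth}

Let $f_t$ have linear part $(x,u)\mapsto A_tx+B_tu$, and let $c_t(x,u)=c_t^1(x,u)+c_t^2(u)$. Suppose that $c_t^1$ and $\psi$ are finite and convex, with gradients in $x$ that are $M$-Lipschitz in $x$ for some $M>0$. Suppose that $c_t^2$ is proper, convex and lower semicontinuous. Finally, suppose that either all the $c_t^2$ have compact domains, or all the $c_t$ are strongly convex.

We use the quadratic functions of~\cite{AGLQ}. Set $\beta_T=M$ and $\beta_t=M+\|A_t\|^2\beta_{t+1}$, and let $\Fb_t$ consist of the quadratic functions with Hessian $\beta_tI$. Given $F$ and $x$, choose $(\chi,u)\in F\times\U$ minimizing $c_t(x,u)+\chi(f_t(x,u))$, and let $G=c_t(\cdot,u)+\chi(f_t(\cdot,u))$. Define
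\[
 \Sel_t[F,x]=\tau_xG+\tfrac{\beta_t}2|\cdot-x|^2,\qquad \Sel_T[x]=\tau_x\psi+\tfrac{\beta_T}2|\cdot-x|^2.
\]
These selections are tight. They are valid because $\nabla\psi$ is $\beta_T$-Lipschitz, $\nabla G$ is $\beta_t$-Lipschitz and $G\ge\B_t(\min_{\phi\in F}\phi)$.

By backward induction, each one-step objective is proper, convex and lower semicontinuous, and has a compact domain or is strongly convex. So Assumption~\ref{struct} holds with $\beta=\max_t\beta_t$. We are in framework (A) in the first case and in framework (B) in the second. If $\|A_t\|\le1$ for all $t$, then $\beta\le(T+1)M$. If $\|A_t\|\le\alpha<1$, then $\beta\le M/(1-\alpha^2)$.

The constrained linear-quadratic instances tested in \cite[Section~6]{ACT} are in framework (B). Theorems~\ref{main} and~\ref{lower} give geometrically converging upper and lower bounds for them, without discretizing the constrained control.

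\subsection{Lipschitz convex problems}\label{sec:lip}

We now drop Assumption~\ref{struct} for the original problem. Let the $f_t$ be affine, and let $c_t$ and $\psi$ be proper, convex and lower semicontinuous with compact domains. Suppose that each $V_t$ is $L$-Lipschitz on its domain $X_t$, that $X_t$ has diameter at most $D$, that $f_t$ maps the domain of $c_t$ into $X_{t+1}$, and that $x_0\in X_0$.

We smooth the problem by Moreau envelopes, with the trade-off of~\cite{Ne05}. A related regularization is used for lower approximations in~\cite{ZS}. The \emph{smoothed problem} has control $(x',u)\in\X\times\U$, dynamics $f_t(x',u)$, and costs
\[
 \tfrac\beta2|x-x'|^2+c_t(x',u),\qquad \widetilde\psi(x)=\min_{x'}\big(\tfrac\beta2|x-x'|^2+\psi(x')\big).
\]
We mark its value functions and their approximations with a tilde. The basic functions are the functions $\frac\beta2|\cdot-x'|^2+\text{constant}$. Freezing a minimizer at the trial point defines compatible selection functions. Assumption~\ref{struct} holds by compactness, and we are in framework (A) if we choose $x_t^0\in X_t$.

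\begin{corollary}\label{lip}
Let $\eta>0$ and $\beta=(T+1)L^2/\eta$. Run Algorithm~\ref{tdp} on the smoothed problem, with an Oracle greedy from $\{x_0\}$. For every integer $k\ge4T(T+1)(LD/\eta)^2$,
\[
 |\widetilde V_0^k(x_0)-V_0(x_0)|\le\eta/2.
\]
Suppose moreover, as in the setting of~\eqref{bglm}, that $f_t(x,u)=u$, that $c_t$ has domain $X_t\times X_{t+1}$ and that $c_t(\cdot,u)$ is $L$-Lipschitz on $X_t$. Then the states $(x_t^k)_t$ form an $\eta$-optimal trajectory of the original problem.
\end{corollary}

\begin{proof}
Let $\omega=L^2/(2\beta)$, so that $(T+1)\omega=\eta/2$ and
\begin{equation}\label{young}
 L|x-x'|\le\tfrac\beta2|x-x'|^2+\omega.
\end{equation}
The choice $x'=x$ gives $\widetilde V_t\le V_t$. We claim that $\widetilde V_t\ge V_t-(T-t+1)\omega$ on $X_t$. For $t=T$ this follows from~\eqref{young}. If it holds at time $t+1$, then for $x\in X_t$,
\[
 \widetilde V_t(x)\ge\inf_{x'\in X_t}\big(\tfrac\beta2|x-x'|^2+V_t(x')\big)-(T-t)\omega\ge V_t(x)-(T-t+1)\omega.
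\]
Thus $0\le V_0(x_0)-\widetilde V_0(x_0)\le\eta/2$. By Theorem~\ref{main}, $0\le\widetilde V_0^k(x_0)-\widetilde V_0(x_0)\le\eta/2$. The first claim follows.

Under the additional hypotheses, the states $x_t^k$ are feasible for the original problem. By~\eqref{young}, their original cost exceeds the smoothed cost of $\xi^k$ by at most $(T+1)\omega$. The latter cost is at most $\widetilde V_0^k(x_0)\le V_0(x_0)+\eta/2$.
\end{proof}

\subsection{Problems with both continuous and discrete controls}

Let the costs $c_t^v$ and the dynamics $f_t^v$ depend on a control $v$ in a finite set $\mathbb V$, so that $\B_t=\min_v\B_t^v$. Freezing a sequence $\vv\in\mathbb V^T$ gives a problem with value functions $V_t^\vv$, and $V_t=\min_\vv V_t^\vv$. We suppose that all the frozen problems satisfy Assumption~\ref{struct} with the same basic functions. We also suppose that they all lie in framework (A), or all in framework (B), with the same constants and $K_0=\{x_0\}$. The selection functions are compatible with the operators $\B_t$. Lemma~\ref{easy} and its proof remain valid.

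Greedy iterations alone may now fail, so we mix them with random draws. At each iteration $k\ge1$, independently of the past, the Oracle performs a greedy iteration from $x_0$ with probability $p\in(0,1)$. Otherwise it draws the trial points from a fixed law on $\X^{T+1}$. We require that the support of this law contain the vector of states of an optimal trajectory from $x_0$. Any nondegenerate Gaussian law does.

\begin{theorem}[Almost sure rates for switched problems]
Suppose that $V_0^\vv(x_0)$ has a unique minimizer $\vv^*$, and write here $\eps_k=V_0^k(x_0)-V_0(x_0)$. Almost surely,
\[
 \limsup_{k\to\infty}\,k\,\eps_k\le\frac{2\beta TD^2}p\quad\text{in (A)},\qquad \limsup_{k\to\infty}\,\eps_k^{1/k}\le(1+\mu/\beta)^{-p}\quad\text{in (B)}.
\]
\end{theorem}

\begin{proof}
The functions $V_t^\vv$, $V_t$ and $\B_t(V_{t+1}^j)$, $j\ge1$, are finite minima of finite convex functions. Hence they are continuous.

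\noindent$\bullet$ \emph{The error tends to zero.} This step follows the idea of~\cite{ACT}. Let $(z_t,w_t)_t$ be the optimal trajectory mentioned above. Almost surely, the trial points converge to $(z_t)_t$ along a subsequence. Along it, $\phi_t^{k+1}(x_t^k)\le V_t^1(x_t^k)$ is bounded above. By~\eqref{smooth} and $\phi_t^{k+1}\ge V_t$,
\[
 |\nabla\phi_t^{k+1}(x_t^k)|\le\phi_t^{k+1}(x_t^k)+\tfrac\beta2-\min_{|y-x_t^k|\le1}V_t(y),
\]
so these gradients are bounded. By~\eqref{smooth} again, $V_t^*(z_t)\le\phi_t^{k+1}(z_t)\le\phi_t^{k+1}(x_t^k)+o(1)$.

For $t<T$ and $1\le j\le k$, tightness gives $\phi_t^{k+1}(x_t^k)\le\B_t(V_{t+1}^j)(x_t^k)$. Letting $k\to\infty$ along the subsequence, and then $j\to\infty$, we get
\[
 V_t^*(z_t)\le c_t^{v_t^*}(z_t,w_t)+V_{t+1}^*(z_{t+1}).
\]
Likewise $V_T^*(z_T)\le\psi(z_T)$. Summing gives $V_0^*(x_0)\le V_0(x_0)$, so $\eps_k\to0$.

\noindent$\bullet$ \emph{Reduction to the frozen problem.} Let $\Delta=\min_{\vv\ne\vv^*}V_0^\vv(x_0)-V_0(x_0)>0$. Consider a greedy iteration with $\eps_k<\Delta$, and write $x_t=x_t^k$. Since $J(\xi^k)\le V_0^k(x_0)$, the trajectory $\xi^k$ uses $\vv^*$. Fix $t<T$, and let $\Sigma_t$ be the cost of $\xi^k$ before time $t$. As the $r_s$ of Lemma~\ref{easy} are nonnegative,
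\[
 \Sigma_t+\B_t(V_{t+1}^k)(x_t)\le V_0^k(x_0)<V_0(x_0)+\Delta.
\]
If $\vv$ differs from $\vv^*$ at some time $s\ge t$, then $\Sigma_t+V_t^\vv(x_t)\ge V_0(x_0)+\Delta$. For all such $\vv$, we therefore have
\[
 V_t^\vv>\B_t(V_{t+1}^k)\ge\B_t(V_{t+1}^{k+1})\ge V_t\qquad\text{near }x_t.
\]
Hence $V_t=V_t^{\vv^*}$ near $x_t$. For $v\ne v_t^*$, we have $\B_t^v(V_{t+1}^{k+1})\ge\B_t^v(V_{t+1})=\min\{V_t^\vv:v_t=v\}$. Hence also $\B_t(V_{t+1}^{k+1})=\B_t^{v_t^*}(V_{t+1}^{k+1})$ near $x_t$.

This proves~\eqref{F1} for the problem frozen at $\vv^*$. Relation~\eqref{F2} holds for that problem because the greedy control uses $v_t^*$, and~\eqref{F3} is unchanged. So the proofs of Propositions~\ref{newest}, \ref{prox} and~\ref{step} apply to this iteration.

\noindent$\bullet$ \emph{Conclusion.} We may assume that $\eps_k>0$ for all $k$. For large $k$, each greedy iteration increases $1/\eps_k$ by at least $1/(2C)$ in (A), and multiplies $\eps_k$ by at most $1-\theta$ in (B). The other iterations do not increase $\eps_k$. The proportion of greedy iterations tends to $p$ almost surely, and the result follows.
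\end{proof}

These asymptotic rates do not involve $n$ or $|\mathbb V|$. The time needed to identify $\vv^*$ may depend on both.

\section{Sharpness on toy examples}\label{sec:toy}

In the three examples, $f_t(x,u)=u$ and $x_0^k=x_0=0$. The first two use the selection functions of \S\ref{sec:smooth} with $M=\beta$.

\begin{example}[The bound in (A) is sharp up to a factor $8$]
Fix $k\ge1$, $T$, $\beta$ and $D$, and set $\alpha=\beta D/(2k)$. Take $n=m=1$, $\psi(x)=\alpha x$, and $c_t(x,u)=\alpha x$ with the constraint $u\in[0,D]$. Then $V_0(0)=0$. Start from $x_t^0=D$ for $t\ge1$.

The function added at time $t\ge1$ in iteration $j$ is $y\mapsto\kappa_t^j+\alpha y+\frac\beta2(y-x_t^j)^2$. Here $\kappa_T^j=0$, and for $t<T$ the constant $\kappa_t^j=\min_{[0,D]}V_{t+1}^{j+1}$ is nonincreasing in $j$. This function is minimal at $x_t^j-\alpha/\beta$, with value $\kappa_t^j+\alpha x_t^j-\alpha^2/(2\beta)$. By induction on $j\le k$, the newest function has the strictly smallest minimum and $x_t^j=D-j\alpha/\beta$. So $x_t^k=D/2$ for all $t\ge1$, and
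\[
 \eps_k\ge J(\xi^k)=\frac{\beta TD^2}{4k}.
\]
\end{example}

\begin{example}[Greedy trial points against independent draws]
Take $T=1$, $m=n$, $c_0(x,u)=\frac\mu2|u|^2$ and $\psi=0$. This is framework (B). The function added at time $1$ is $\frac\beta2|\cdot-x_1^j|^2$, so that for any trial points
\[
 \eps_k=\tfrac{\beta\theta}2\min_{j<k}|x_1^j|^2.
\]
The greedy Oracle gives $x_1^{j+1}=(1-\theta)x_1^j$ and $\eps_k=(1-\theta)^{2(k-1)}\eps_1$. Thus the exponent in Theorem~\ref{main} is sharp in (B) up to a factor $2$. If instead the $x_1^j$ are drawn uniformly in the unit ball, then $\mathbb P(\eps_k\le\eta)\le k\,(2\eta/(\beta\theta))^{n/2}$. Reaching accuracy $\eta$ with probability $1/2$ then takes at least $\frac12(\beta\theta/(2\eta))^{n/2}$ iterations.
\end{example}

\begin{example}[Lipschitz basic functions are not enough]\label{ex:cone}
Take the previous problem with $n=\mu=1$, and the tight and valid selection $\Sel_1[x]=|\cdot-x|$. Start from $x_1^0=1$. The unique minimizer of $\frac12u^2+|u-1|$ is $u=1$. So the greedy Oracle gives $x_1^k=1$ and $\eps_k=1/2$ for all $k\ge1$, although the problem is smooth and strongly convex.
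\end{example}

\section*{Conclusion}

For convex problems with smooth convex basic functions, the hypothesis of optimal sets in the convergence theorem of~\cite{ACT} can be dropped once the upper approximations choose the trial points. The error at a given initial state is then of order $\beta TD^2/k$ in the worst case, in every dimension. Under strong convexity, SDDP cuts at the same points certify accuracy $\eta$ after a number of iterations linear in $T$ and in $\log(\eps_1/\eta)$, for a fixed ratio $\beta/\mu$.

We do not know whether the exponential dependence of $\theta$ on $T$ in framework (C) is necessary. Nor do we know whether the proximal inequality has an analogue for stochastic problems, where several scenarios share the same basic functions.

\appendix
\section{Inertial trial points}\label{app}

We combine TDP with Nesterov's acceleration~\cite{Ne83}, in the convex case and for a fixed $x_0$. This modifies Algorithm~\ref{tdp}: the selection functions are applied to the newest basic function only.

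Let $\lambda_k=2/(k+2)$ and choose $s^0\in\X^T$, indexed by $t\in\ce{1,T}$. For $k\ge1$, let $x^k\in\X^T$ be the states of a greedy trajectory $\xi^k$ from $x_0$ for the functions $V_t^k$. Iteration $k\ge0$ has three steps.
\begin{enumerate}
\item Set $y_0=x_0$ and $(y_t)_{t\ge1}=(1-\lambda_k)x^k+\lambda_ks^k$. For $k=0$ this is $s^0$.
\item Compute $\phi_T=\Sel_T[y_T]$, and $\phi_t=\Sel_t[\{\phi_{t+1}\},y_t]$ for $t=T-1,\dots,0$. Set $F_t^{k+1}=F_t^k\cup\{\phi_t\}$.
\item For $t<T$, let $u_t'$ attain the minimum in $\B_t(\phi_{t+1})(y_t)$, and let $y_{t+1}'=f_t(y_t,u_t')$. Set $G_t=\nabla\phi_t(y_t)-\nabla\phi_t(y_t')$ for $t\ge1$, and $s^{k+1}=s^k-G/(\beta\lambda_k)$.
\end{enumerate}

\begin{proposition}
Let $x^*\in\X^T$ be the states of an optimal trajectory $\xi^*$ from $x_0$. For all $k\ge1$,
\[
 J(\xi^k)-V_0(x_0)\le\eps_k:=V_0^k(x_0)-V_0(x_0)\le\frac{2\beta|s^0-x^*|^2}{(k+1)^2}.
\]
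\end{proposition}

\begin{proof}
We still have $\phi_t\ge\B_t(V_{t+1}^{k+1})$. As in Lemma~\ref{easy}, this gives $V_0(x_0)\le J(\xi^k)\le V_0^k(x_0)$.

Let $\tau_t$ and $\tau_t'$ be the tangents of $\phi_t$ at $y_t$ and $y_t'$. By Lemma~\ref{cvx}(a), $\tau_T\le\psi$ and $\tau_t\le\B_t(\phi_{t+1})$. So the function $(x,u)\mapsto c_t(x,u)-\tau_t(x)+\phi_{t+1}(f_t(x,u))$ is nonnegative, and it vanishes at $(y_t,u_t')$. By Lemma~\ref{cvx}(b),
\[
 c_t(x,u)\ge\tau_t(x)-\tau_{t+1}'(f_t(x,u))\qquad\text{for all }(x,u).
\]
Lemma~\ref{root}, applied at $y_t$ to $\phi_t-\tau_t'\ge0$, gives $(\tau_t-\tau_t')(y_t)\ge|G_t|^2/(2\beta)$. Hence every trajectory $\zeta$ from $x_0$, with states $z\in\X^T$, satisfies
\[
 J(\zeta)\ge\phi_0(x_0)+\sum_{t=1}^T(\tau_t-\tau_t')(z_t)\ge V_0^{k+1}(x_0)+\ip G{z-y}+\frac{|G|^2}{2\beta}.
\]
Take $\zeta=(1-\lambda_k)\xi^k+\lambda_k\xi^*$, so that $z-y=\lambda_k(x^*-s^k)$. The convexity of $J$ and the definition of $s^{k+1}$ give
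\[
 \eps_{k+1}\le(1-\lambda_k)\eps_k+\frac{\beta\lambda_k^2}2\big(|s^k-x^*|^2-|s^{k+1}-x^*|^2\big),
\]
where the first term is absent for $k=0$. Divide by $\lambda_k^2$, use $(1-\lambda_k)/\lambda_k^2\le1/\lambda_{k-1}^2$ for $k\ge1$, and sum. This gives $\eps_k\le\frac\beta2\lambda_{k-1}^2|s^0-x^*|^2$, which is the claim.
\end{proof}

For the smoothed problem of \S\ref{sec:lip}, with $s_t^0\in X_t$, the bound is at most $2\beta TD^2/(k+1)^2$. Both conclusions of Corollary~\ref{lip} therefore hold for this variant as soon as $k\ge2(T+1)LD/\eta$.

\end{document}
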